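\documentclass[a4paper,12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{corollary}{section}

\newcommand\abr[1]{\langle#1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\inter}{int}

\title{How much the error of $\delta$-subgradients is amplified when the objective is Lipschitz only on the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\setcounter{section}{1}

When the objective of a nonsmooth convex problem is defined through an auxiliary maximization, its exact subgradients are seldom available. Let $f$ be a convex function on a compact convex set $Q$, with a minimizer $x_*$, and let $\delta>0$. A vector $\nabla_\delta f(x)$ is a {\it $\delta$-subgradient} of $f$ at $x\in Q$ if
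\begin{equation}\label{eq:def}
f(y)\geqslant f(x)+\abr{\nabla_\delta f(x),y-x}-\delta\qquad\text{for all }y\in Q.
\end{equation}
For instance, if $f$ is a maximum of affine functions, one may take the gradient of any {\it $\delta$-active} piece, that is, a piece whose value at $x$ is at least $f(x)-\delta$.

F.\,S.~Stonyakin \cite{Sto} considers adaptive mirror descents in which subgradients are replaced by $\delta$-subgradients, and concludes that the accuracy estimates change by $O(\delta)$. Additive estimates for subgradient methods have a long history \cite{Polyak,Kiwiel}. If $Q$ lies in a Euclidean ball of radius $R$ and all returned vectors have norm at most $M$, the error after $N$ steps is $O(MR/\sqrt N+\delta)$. However, the Lipschitz condition
\begin{equation}\label{eq:lip}
|f(x)-f(y)|\leqslant M\|x-y\|\qquad\text{for all }x,y\in Q
\end{equation}
does not bound the $\delta$-subgradients: a $\delta$-active piece can be much steeper than every piece that is active somewhere on $Q$. Other models of inexactness restrict such answers, by an upper quadratic inequality \cite{DGN} or by measuring the error of the vector in a norm \cite{KMJB,GVP}. Cutting-plane methods do tolerate \eqref{eq:def}, but their known guarantees require a number of calls at least proportional to the dimension \cite{Gladin}.

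In this note we find what can be guaranteed under \eqref{eq:def} and \eqref{eq:lip} alone. A method knows $Q$, $M$ and $\delta$, calls the oracle at $N\geqslant1$ points of $Q$, and outputs $\widehat x\in Q$. The oracle is a fixed map returning the exact value $f(x)$ and some $\delta$-subgradient. Only oracle calls are counted. Let the norm be Euclidean, and let $\mathcal E_N(Q)$ be the least error $f(\widehat x)-f(x_*)$ that a deterministic method can guarantee for all such $f$ and all oracles. For sets $Q$ contained in a ball of radius $R$, we prove that, up to absolute constant factors,
\begin{equation}\label{eq:main}
\sup_Q\mathcal E_N(Q)\asymp\min\Bigl\{MR,\ \frac{MR}{\sqrt N}+\delta+\frac{\nu\delta}{N}\Bigr\}.
\end{equation}
Here the supremum is over convex bodies, of any dimension, that admit a $\nu$-self-concordant barrier, $\nu\geqslant1$. The same formula holds for the expected error of randomized methods. If the supremum is taken instead over compact convex subsets of the ball in $\mathbb R^n$, with $n\geqslant3N$, then
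\begin{equation}\label{eq:dim}
c\min\Bigl\{MR,\frac{MR}{\sqrt N}+\frac{n\delta}{N\ln(n/N)}\Bigr\}
\leqslant\sup_Q\mathcal E_N(Q)\leqslant
C\min\Bigl\{MR,\frac{MR}{\sqrt N}+\frac{n\delta}{N}\Bigr\}.
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Thus in the worst case the oracle error is multiplied by a factor of order $1+\nu/N$, whatever the method. To our knowledge, the terms $\nu\delta/N$ and $n\delta/N$ have not appeared before in either upper or lower bounds for this oracle.

The lower bounds also show that one step of \cite{Sto} needs an extra hypothesis. Read literally, Lemma~1.1 and Theorem~1.2 of that paper would give the error $O(MR/\sqrt N+\delta)$ under \eqref{eq:lip} alone. The proof of that lemma uses an auxiliary point which need not belong to $Q$. The error estimate remains correct when $\|\nabla_\delta f(x)\|_*\leqslant M$, a condition that \cite{Sto} imposes on the constraint but not on the objective. By \eqref{eq:main}, no change of method can restore it in general.

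\medskip

We begin with the upper bound, for which $\|\cdot\|$ may be any norm. Passing to the affine hull, assume that $Q$ has nonempty interior. Let $d$ be a differentiable prox-function that is $1$-strongly convex with respect to $\|\cdot\|$ and satisfies $0\leqslant d\leqslant\Theta^2$ on $Q$. Then $Q$ has diameter at most $2\sqrt2\,\Theta<3\Theta$. Let $F$ be a $\nu$-self-concordant barrier for $Q$, with local norm $\|\xi\|_x=\abr{\nabla^2F(x)\xi,\xi}^{1/2}$. We use three standard facts (\cite{Nes04}, Sections 4.1 and 4.2). For $x,y\in\inter Q$, $z\in Q$ and $0<\theta\leqslant1$,
\begin{gather}
x+\xi\in Q\quad\text{whenever }\|\xi\|_x\leqslant1,\label{eq:B1}\\
F(y)\geqslant F(x)+\abr{\nabla F(x),y-x}+\|y-x\|_x-\ln(1+\|y-x\|_x),\label{eq:B2}\\
F(z+\theta(x-z))\leqslant F(x)+\nu\ln(1/\theta).\label{eq:B3}
\end{gather}
The following observation replaces the missing bound on $\|\nabla_\delta f(x)\|_*$.

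\begin{lemma}\label{lem:norm}
Under \eqref{eq:lip}, for every $x\in\inter Q$ and every vector $\xi$,
$$|\abr{\nabla_\delta f(x),\xi}|\leqslant M\|\xi\|+\delta\|\xi\|_x.$$
\end{lemma}
\begin{proof}
By homogeneity we may assume $\|\xi\|_x=1$. Then $x\pm\xi\in Q$ by \eqref{eq:B1}, so $\pm\abr{\nabla_\delta f(x),\xi}\leqslant f(x\pm\xi)-f(x)+\delta\leqslant M\|\xi\|+\delta$.
\end{proof}

This suggests adding the barrier to the prox-function with a weight proportional to $\delta$. Algorithm~\ref{alg} does so in the dual averaging form of mirror descent. It also allows a functional constraint $g(x)\leqslant0$, treated by switching between productive and non-productive steps as in \cite{Sto}. Barriers were used as prox-functions in \cite{AHR,Nes11}, and sums of a barrier and another regularizer in \cite{BCL,DMT}. Barrier estimates usually contain a factor $\ln N$, which cannot be avoided for the constant-step schemes of \cite{DMT}. In the absence of a functional constraint we remove it by using growing weights and a comparison point that depends on the trajectory.

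\begin{algorithm}[ht]
\caption{Mirror descent with a barrier term}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N$, $M$, $\delta$, $\Theta$, $d$, $F$; a threshold $\varepsilon$ if there is a constraint $g$
\STATE $I\leftarrow\emptyset$
\FOR{$k=1,\dots,N$}
  \STATE $\alpha_k\leftarrow Mk^{5/2}/\Theta$, \ $\beta_k\leftarrow2\delta k^2$
  \STATE $x^k\leftarrow\argmin_{x\in\inter Q}\bigl\{\sum_{i<k}i^2\abr{G^i,x}+\alpha_kd(x)+\beta_kF(x)\bigr\}$
  \IF{there is no constraint, or $g(x^k)\leqslant\varepsilon$}
    \STATE $G^k\leftarrow\nabla_\delta f(x^k)$, \ $I\leftarrow I\cup\{k\}$ \quad// \emph{productive step}
  \ELSE
    \STATE $G^k\leftarrow\nabla_\delta g(x^k)$ \quad// \emph{non-productive step}
  \ENDIF
\ENDFOR
\ENSURE $\widehat x=\argmin_{x^k,\ k\in I}f(x^k)$
\end{algorithmic}
\end{algorithm}

Put $\Lambda_K=\sum_{k\leqslant K}k^2$, so that $K^3/3\leqslant\Lambda_K\leqslant K^3$. Put also $\bar x^K=K^{-2}\sum_{k\leqslant K}(2k-1)x^k$, which is a convex combination of the iterates.

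\begin{lemma}\label{lem:regret}
Let $f$, and $g$ if present, be convex and satisfy \eqref{eq:lip}. Then for all $K\leqslant N$ and $y\in\inter Q$,
$$\sum_{k=1}^Kk^2\abr{G^k,x^k-y}\leqslant\frac32M\Theta K^{5/2}+\frac\delta2\Lambda_K+2\delta K^2\bigl(F(y)-F(\bar x^K)\bigr).$$
\end{lemma}
\begin{proof}
1) Let $\alpha_0=\beta_0=0$, and define
$$\Phi_k(x)=\sum_{i\leqslant k}i^2\abr{G^i,x-x^i}+\alpha_kd(x)+\beta_kF(x),\qquad m_k=\inf_{\inter Q}\Phi_k.$$
In particular $m_0=0$. The point $x^k$ minimizes $\Psi_k(x)=\Phi_k(x)-k^2\abr{G^k,x-x^k}$. Since $d\geqslant0$ and $\alpha_k\geqslant\alpha_{k-1}$,
$$\Psi_k(x^k)\geqslant\Phi_{k-1}(x^k)+(\beta_k-\beta_{k-1})F(x^k)\geqslant m_{k-1}+2\delta(2k-1)F(x^k).$$

2) For $x\in\inter Q$ write $a=\|x-x^k\|$ and $b=\|x-x^k\|_{x^k}$. We have $\nabla\Psi_k(x^k)=0$. Strong convexity of $d$, inequality \eqref{eq:B2} and Lemma~\ref{lem:norm} therefore give
\begin{align*}
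\Phi_k(x)&\geqslant\Psi_k(x^k)+\Bigl(\frac{\alpha_k}2a^2-k^2Ma\Bigr)+\delta k^2\bigl(b-2\ln(1+b)\bigr)\\
&\geqslant\Psi_k(x^k)-\frac12M\Theta k^{3/2}-\frac12\delta k^2,
\end{align*}
because $b-2\ln(1+b)\geqslant1-2\ln2>-1/2$.

3) Combining 1) and 2), summing over $k$ and using convexity of $F$, we get
$$m_K\geqslant2\delta K^2F(\bar x^K)-\frac12M\Theta K^{5/2}-\frac\delta2\Lambda_K.$$
It remains to use $m_K\leqslant\Phi_K(y)$ and $\alpha_Kd(y)\leqslant M\Theta K^{5/2}$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $f$ be convex and satisfy \eqref{eq:lip}. Without a functional constraint, Algorithm~\ref{alg} returns a point with
\begin{equation}\label{eq:upper}
f(\widehat x)-f(x_*)\leqslant\frac{9M\Theta}{\sqrt N}+9\delta+\frac{25\nu\delta}N.
\end{equation}
Suppose instead that $x_*$ minimizes $f$ over $\{x\in Q:g(x)\leqslant0\}$, where $g$ is convex and also satisfies \eqref{eq:lip}. If
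$$\varepsilon\geqslant\frac{8M\Theta}{\sqrt N}+2\delta+\frac{6\nu\delta\ln N}N,$$
then $I\neq\emptyset$, $f(\widehat x)-f(x_*)\leqslant\varepsilon$ and $g(\widehat x)\leqslant\varepsilon$.
\end{theorem}
\begin{proof}
1) Suppose there is no constraint. Put $\Delta_k=f(x^k)-f(x_*)\geqslant0$, $S_K=\sum_{k\leqslant K}k^2\Delta_k$ and $\sigma=\max_{K\leqslant N}S_K/K^2$. Summation by parts gives
$$\sum_{k\leqslant K}k\Delta_k=\frac{S_K}K+\sum_{k<K}\frac{S_k}{k(k+1)}\leqslant2\sigma K.$$
Hence $f(\bar x^K)-f(x_*)\leqslant4\sigma/K$. By convexity and \eqref{eq:B3}, the point $y=x_*+(\bar x^K-x_*)/8$ satisfies
$$f(y)-f(x_*)\leqslant\frac\sigma{2K},\qquad F(y)-F(\bar x^K)\leqslant\nu\ln8.$$

2) By \eqref{eq:def}, $\abr{G^k,x^k-y}\geqslant\Delta_k-\sigma/(2K)-\delta$. Lemma~\ref{lem:regret} and $\Lambda_K\leqslant K^3$ now yield
$$\frac{S_K}{K^2}\leqslant\frac\sigma2+\frac32M\Theta\sqrt K+\frac32\delta K+2\nu\delta\ln8.$$
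Taking the maximum over $K\leqslant N$, we obtain $\sigma\leqslant3M\Theta\sqrt N+3\delta N+4\nu\delta\ln8$. Since $\min_k\Delta_k\leqslant S_N/\Lambda_N\leqslant3\sigma/N$ and $12\ln8<25$, this proves \eqref{eq:upper}.

3) With a constraint, take $y=x_*+(\bar x^N-x_*)/N$. Both $f(y)-f(x_*)$ and $g(y)$ are at most $3M\Theta/N$, and $F(y)-F(\bar x^N)\leqslant\nu\ln N$. Assume that no productive step has $f(x^k)-f(x_*)\leqslant\varepsilon$. Then $\abr{G^k,x^k-y}>\varepsilon-\delta-3M\Theta/N$ for steps of both kinds. Lemma~\ref{lem:regret} with $K=N$ gives
$$\varepsilon<\frac32\delta+\frac{3M\Theta}N+\frac{9M\Theta}{2\sqrt N}+\frac{6\nu\delta\ln N}N,$$
contrary to the choice of $\varepsilon$.
\end{proof}

We turn to the lower bounds. From now on the norm is Euclidean, there is no functional constraint, and $[q]=\{1,\dots,q\}$. Rescaling $x$ and $f$ (and $\delta$ together with $f$), we assume in the proofs that $M=1$ and $R=2$.

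Both examples use the same form of objective. One block $v$ of the variable $x$ ranges over a unit ball. We choose a unit vector $w$, numbers $\lambda,\eta>0$, and linear functions $a,p_1,\dots,p_K$ such that
\begin{equation}\label{eq:dom}
a(x)\leqslant p_s(x)\qquad\text{for all }x\in Q,\ s\in[K].
\end{equation}
On the whole space we then define
\begin{equation}\label{eq:f}
f(x)=\lambda\max\bigl\{-\abr{w,v},\ -a(x)-\eta,\ -p_1(x)-2\eta,\ \dots,\ -p_K(x)-2\eta\bigr\}.
\end{equation}
By \eqref{eq:dom}, the last $K$ pieces are strictly inactive on $Q$. So all exact subgradients of $f$ at points of $Q$ have norm at most $\lambda\max\{1,\|\nabla a\|\}$, however steep the $p_s$ are. The oracle will always return the gradient of a $\delta$-active piece, so \eqref{eq:def} will hold even for $y\notin Q$. The first piece prevents the exact function values from revealing $a$.

\begin{theorem}\label{th:nu}
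For all $N\geqslant1$ and $\nu\geqslant1$ there is a convex body $Q$, lying in a Euclidean ball of radius $R$ of sufficiently large dimension and admitting a $\nu$-self-concordant barrier, with the following property. For every randomized method making $N$ calls in $Q$, there are a convex $f$ satisfying \eqref{eq:lip} and an oracle with exact values and $\delta$-subgradients for which
$$\mathbb Ef(\widehat x)-f(x_*)\geqslant c\min\Bigl\{MR,\ \delta+\frac{\nu\delta}N\Bigr\}.$$
\end{theorem}
\begin{proof}
1) Suppose first that $\nu\geqslant64N$. Put $K=16N$ and $q=\lfloor\nu/(64N)\rfloor$, and let $m>N$ be a large integer. The variable is $x=(Y,t,v)$, where $Y=(Y_h)_{h\in[q]^K}$ with $Y_h\in\mathbb R^m$, $t\in\mathbb R^{K\times q}$ and $v\in\mathbb R^m$. Write $p_{s,b}(x)=\sqrt K\,t_{s,b}$. Define $Q$ by the inequalities
$$\Bigl(\sum_{h:\,h_s=b}\|Y_h\|^2\Bigr)^{1/2}\leqslant p_{s,b}(x),\qquad\sum_{b'\in[q]}p_{s,b'}(x)\leqslant1,\qquad\|v\|\leqslant1,$$
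for all $s\in[K]$ and $b\in[q]$. They can be satisfied strictly, and they force each of $Y,t,v$ to have norm at most $1$. So $Q$ is a convex body in the ball of radius $2$. The standard logarithmic barriers of a second-order cone, a half-space and a ball have parameters $2$, $1$ and $1$, and parameters add (\cite{Nes04}, Sections 4.2 and 4.3). Hence $Q$ has a barrier with parameter $2Kq+K+1\leqslant4Kq\leqslant\nu$.

2) Choose a word $h\in[q]^K$ and unit vectors $u,w\in\mathbb R^m$ uniformly and independently. Define $f$ by \eqref{eq:f} with
$$a(x)=\abr{u,Y_h},\qquad p_s=p_{s,h_s},\qquad\eta=1/q,\qquad\lambda=\min\{1,q\delta/5\}.$$
Condition \eqref{eq:dom} follows from the definition of $Q$, so $f$ is $1$-Lipschitz on $Q$. Consider the point with $Y_h=u$, $v=w$, $p_{s,h_s}=1$ for all $s$, and all other coordinates zero. It belongs to $Q$, and $f=-\lambda$ there. Thus $f(x_*)\leqslant-\lambda$.

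For $x\in Q$ let $s(x)$ be the first index $s$ with $p_s(x)\leqslant2\eta$, if there is one. Call $x$ \emph{typical} if $|a(x)|\leqslant\eta/2$ and $|\abr{w,v}|\leqslant\eta/2$. At a typical point $f(x)=-\lambda\abr{w,v}$. If moreover $s(x)$ exists, the piece containing $p_{s(x)}$ is within $\lambda(\eta/2+4\eta)\leqslant\delta$ of $f(x)$. In this case the oracle returns
\begin{equation}\label{eq:answer}
\bigl(-\lambda\abr{w,v},\ -\lambda\nabla p_{s(x)}\bigr).
\end{equation}
At all other points it returns the value and the gradient of an active piece.

3) Consider an auxiliary run of the method in which every query is answered by \eqref{eq:answer}, with the zero vector as second component if $s(x)$ does not exist. Let $x^1,\dots,x^N$ be its queries and $x^{N+1}$ its output.

Fix $w$ and the internal randomness of the method. To find $s(x^r)$, scan $s=1,2,\dots$, and expose the symbol $h_s$ only when it is first needed. At that moment the current query $x$ is determined by $h_1,\dots,h_{s-1}$. Fewer than $q/2$ symbols $b$ have $p_{s,b}(x)>2/q$. So the scan stops at the newly exposed symbol with conditional probability at least $1/2$. There are at most $N$ stops, hence the expected number of exposed symbols is at most $2N$. If some $s(x^r)$, $r\leqslant N$, does not exist, then all $K$ symbols are exposed. This has probability at most $2N/K=1/8$.

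4) The auxiliary run does not depend on $u$, so $\mathbb E\,a(x^r)^2\leqslant1/m$. Now fix $h$ and the internal randomness. Then the block $v^r$ of $x^r$ is a function of $\abr{w,v^1},\dots,\abr{w,v^{r-1}}$. By Gram--Schmidt orthogonalization there are orthonormal vectors $\zeta^1,\dots,\zeta^{N+1}$ such that $v^r$ lies in the span of $\zeta^1,\dots,\zeta^r$, and $\zeta^r$ is a function of $\abr{w,\zeta^1},\dots,\abr{w,\zeta^{r-1}}$. By rotation invariance, the numbers $\abr{w,\zeta^r}$ are jointly distributed as the first $N+1$ coordinates of $w$. Therefore $\mathbb E\abr{w,v^r}^2\leqslant(N+1)/m$.

By Chebyshev's inequality, for $m\geqslant32q^2(N+1)(N+2)$ all of $x^1,\dots,x^{N+1}$ are typical with probability at least $7/8$. Together with 3), this shows that with probability at least $3/4$ the true run coincides with the auxiliary one and its output is typical. Then $f(\widehat x)-f(x_*)\geqslant\lambda(1-\eta/2)\geqslant\lambda/2$. Hence for some fixed $h,u,w$ the expected error is at least $3\lambda/8$. Since $q\geqslant\nu/(128N)$ and $\nu\geqslant N$, this is the required bound.

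5) If $\nu<64N$, it suffices to obtain the error $c\min\{1,\delta\}$. Let $Q$ be the unit ball of $\mathbb R^m$, with $m=4(N+1)$. Take $f(v)=\lambda\max\{-\abr{w,v},-2\}$, where $\lambda=\min\{1,\delta/3\}$ and $w$ is a random unit vector. The constant piece is $\delta$-active on all of $Q$, so the oracle may always return the zero vector. As in 4), the output satisfies $\mathbb E\abr{w,v^{N+1}}^2\leqslant1/4$, and the expected error is at least $\lambda/2$.
\end{proof}

In this example each of the $q^K$ words has its own block of coordinates, so the dimension is exponential. To prove \eqref{eq:dim} we must fit $q^N$ words into dimension $O(Nq\ln q)$. Replacing the blocks by random vectors with inner products $O(1/q)$ would take dimension of order $Nq^2\ln q$, which is too large.

Instead we build linear functions that are large at one vertex of a polytope and nonpositive at all vertices carrying a different word. Functions that are positive at only one vertex of a family, obtained by shifting nearly orthogonal vectors, were used by Huang and Rudelson \cite{HR} in a problem on polytope approximation. Here there is a further requirement: the function must be at least $-O(1/q)$ at all the queries, wherever the method places them. We meet it by making the vertices sparse. The sign condition then comes from an expansion argument in the spirit of expander codes \cite{SS}. The support of the optimal vertex is chosen by the following form of the Beck--Fiala rounding argument \cite{BF}.

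\begin{lemma}\label{lem:round}
Let $\pi^r_{j,b}\geqslant0$, where $j\in[L]$, $b\in[q]$ and $r$ takes at most $L$ values. Suppose that $\sum_b\pi^r_{j,b}=1$ for all $r$ and $j$. Then there is $z\in[q]^L$ such that $\sum_j\pi^r_{j,z_j}\leqslant6L/q$ for all $r$.
\end{lemma}
\begin{proof}
1) Put $\gamma=2L/q$, and call a pair $(j,b)$ light if $\sum_r\pi^r_{j,b}\leqslant\gamma$. For each $j$ at least $q/2$ pairs are light. Let $(\mu_{j,b})_b$ be the uniform distribution on them. Then each load $\sum_{j,b}\pi^r_{j,b}\mu_{j,b}$ is at most $\gamma$.

2) Suppose the set $A=\{(j,b):0<\mu_{j,b}<1\}$ is nonempty. Every $j$ occurring in $A$ occurs at least twice, so there are at most $|A|/2$ such $j$. Call $r$ heavy if $\sum_{(j,b)\in A}\pi^r_{j,b}>2\gamma$. All pairs in $A$ are light, so fewer than $|A|/2$ indices $r$ are heavy. Hence some nonzero direction supported on $A$ preserves all the sums $\sum_b\mu_{j,b}$ and the loads of all heavy $r$. Move $\mu$ in this direction until a coordinate in $A$ reaches $0$ or $1$, and repeat.

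3) The set $A$ shrinks at each step, so the process ends with a $0$--$1$ array $\mu$, which defines $z$. A load does not change while its index is heavy, and afterwards it changes by at most $2\gamma$ in total. The final loads are at most $3\gamma$.
\end{proof}

\begin{theorem}\label{th:dim}
For all $N\geqslant1$ and $n\geqslant3N$ there is a compact convex set $Q$ in the Euclidean ball of radius $R$ in $\mathbb R^n$ with the following property. For every deterministic method making $N$ calls in $Q$, there are a convex $f$ satisfying \eqref{eq:lip} and an oracle with exact values and $\delta$-subgradients for which
$$f(\widehat x)-f(x_*)\geqslant c\min\Bigl\{MR,\ \frac{n\delta}{N\ln(n/N)}\Bigr\}.$$
\end{theorem}
\begin{proof}
1) Fix an integer $q\geqslant2$. Let $L=(\lfloor\sqrt N\rfloor+1)^2$, so that $N+1\leqslant L\leqslant4N$. We need three standard objects.

The first is a symmetric stochastic $L\times L$ matrix $W$, with at most $D$ nonzero entries in each row, such that
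\begin{equation}\label{eq:mix}
\sum_{j\in A}\sum_{i\in B}W_{ji}\leqslant\frac{|A|\,|B|}L+\frac18\sqrt{|A|\,|B|}\qquad\text{for all }A,B\subseteq[L].
\end{equation}
Here $D$ is an absolute constant. For every perfect square $L$, the Margulis--Gabber--Galil multigraph on $L$ vertices is $8$-regular, and its nontrivial eigenvalues have modulus at most $5\sqrt2<8$ (\cite{HLW}, Section~8). A fixed power of its normalized adjacency matrix has nontrivial eigenvalues of modulus at most $1/8$, which gives \eqref{eq:mix}.

The second is a code $\kappa:[q]^N\to\Sigma^L$, over an alphabet of size $|\Sigma|=(2q)^8$, in which the codewords of distinct words agree in at most $L/8$ positions. It can be chosen greedily. Each chosen codeword excludes at most $2^L|\Sigma|^{7L/8}=|\Sigma|^Lq^{-L}$ strings, so at least $q^L\geqslant q^N$ codewords can be chosen.

The third is a family of unit vectors $e(\sigma)\in\mathbb R^\ell$, indexed by $\sigma\in[q]\times\Sigma$, with $\ell\leqslant C\ln q$ and $\abr{e(\sigma),e(\sigma')}\leqslant1/8$ for $\sigma\neq\sigma'$. Independent random vectors with coordinates $\pm\ell^{-1/2}$ violate this inequality for a given pair with probability at most $\exp(-\ell/128)$, by Hoeffding's inequality. A union bound gives the family.

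2) For $h\in[q]^N$ and $z\in[q]^L$ put
$$\sigma_i(h,z)=(z_i,\kappa_i(h)),\qquad U_j(h,z)=\bigl(\sqrt{W_{ji}}\;e(\sigma_i(h,z))\bigr)_{i:\,W_{ji}>0}.$$
After padding with zeros, $U_j(h,z)$ is a unit vector in $\mathbb R^{D\ell}$. Define the point $y(h,z)=(t,\tau,Y)$ by
$$t_{s,b}=\frac{\mathbf 1[h_s=b]}{\sqrt N},\qquad\tau_{j,b}=\frac{\mathbf 1[z_j=b]}{\sqrt L},\qquad Y_{j,b}=\frac{\mathbf 1[z_j=b]}{\sqrt L}\,U_j(h,z),$$
where $s\in[N]$, $j\in[L]$ and $b\in[q]$. Each of $t,\tau,Y$ has norm $1$. Let $P$ be the convex hull of all the points $y(h,z)$, and let
$$Q=P\times\{v\in\mathbb R^{N+2}:\|v\|\leqslant1\}.$$
This set lies in the ball of radius $2$ in a space of dimension
$$Nq+Lq(1+D\ell)+N+2\leqslant C_0Nq\ln q,$$
where $C_0\geqslant3$ is an absolute constant. The linear functions $p_{s,b}=\sqrt N\,t_{s,b}$ and $\pi_{j,b}=\sqrt L\,\tau_{j,b}$ are nonnegative on $Q$ and satisfy $\sum_bp_{s,b}=\sum_b\pi_{j,b}=1$ there.

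3) For each pair $(h,z)$ consider the linear function
$$a_{h,z}(x)=\frac1{\sqrt L}\sum_{j=1}^L\Bigl(\abr{U_j(h,z),Y_{j,z_j}}-\frac12\tau_{j,z_j}\Bigr).$$
Its gradient has norm $\sqrt5/2<2$. We claim that
\begin{equation}\label{eq:sandwich}
-\frac3{2L}\sum_{j=1}^L\pi_{j,z_j}(x)\leqslant a_{h,z}(x)\leqslant p_{s,h_s}(x)\qquad\text{for all }x\in Q,\ s\in[N].
\end{equation}
All three expressions are linear and do not involve $v$, so it is enough to check them at the points $y(h',z')$. With $A=\{j:z_j=z'_j\}$ we have
\begin{equation}\label{eq:vertex}
a_{h,z}(y(h',z'))=\frac1L\sum_{j\in A}\Bigl(\abr{U_j(h,z),U_j(h',z')}-\frac12\Bigr).
\end{equation}
Each term lies in $[-3/2,1/2]$, and $\sum_j\pi_{j,z_j}=|A|$ at this point. This proves the left inequality. It also proves the right one when $h'=h$, since then $p_{s,h_s}=1$.

Let $h'\neq h$, and put $B=\{i:\sigma_i(h,z)=\sigma_i(h',z')\}$. Comparing the first components of $\sigma_i$ shows that $B\subseteq A$. Comparing the second components shows that $|B|\leqslant L/8$. By \eqref{eq:mix},
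\begin{align*}
\sum_{j\in A}\abr{U_j(h,z),U_j(h',z')}&=\sum_{j\in A}\sum_{i=1}^LW_{ji}\abr{e(\sigma_i(h,z)),e(\sigma_i(h',z'))}\\
&\leqslant\frac{|A|}8+\sum_{j\in A}\sum_{i\in B}W_{ji}\leqslant\frac{3|A|}8.
\end{align*}
So \eqref{eq:vertex} is nonpositive, and \eqref{eq:sandwich} is proved. Note also that $a_{h,z}(y(h,z))=1/2$.

4) Put $\eta=9/q$ and $\lambda=\min\{1/2,q\delta/19\}$. We use a resisting oracle \cite{NY}. At the $s$-th query $x^s$, choose $h_s$ with $p_{s,h_s}(x^s)\leqslant1/q$. Answer with the value $0$ and the vector $-\lambda\nabla p_{s,h_s}$, unless the point has been queried before, in which case repeat the earlier answer. This determines the word $h$ and the output $x^{N+1}=\widehat x$.

Apply Lemma~\ref{lem:round} to the numbers $\pi_{j,b}(x^r)$, $r\leqslant N+1$. For the resulting $z$, the left inequality in \eqref{eq:sandwich} gives $a_{h,z}(x^r)\geqslant-\eta$ for all $r\leqslant N+1$. Choose a unit vector $w\in\mathbb R^{N+2}$ orthogonal to the $v$-blocks of $x^1,\dots,x^{N+1}$. Define $f$ by \eqref{eq:f} with $K=N$, $a=a_{h,z}$ and $p_s=p_{s,h_s}$.

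The right inequality in \eqref{eq:sandwich} is \eqref{eq:dom}, so $f$ is $1$-Lipschitz on $Q$. By the choice of $z$ and $w$, $f(x^r)=0$ for all $r\leqslant N+1$. At $x^s$ the piece containing $p_s$ has value at least $-19\lambda/q\geqslant-\delta$, so it is $\delta$-active. Thus all the answers given are valid for $f$. At the remaining points let the oracle use an active piece. Since $f(y(h,z),w)\leqslant-\lambda/2$,
\begin{equation}\label{eq:errq}
f(\widehat x)-f(x_*)\geqslant\min\{1/4,\ q\delta/38\}.
\end{equation}

5) If $n\geqslant2C_0N\ln2$, take the largest $q\geqslant2$ with $C_0Nq\ln q\leqslant n$, and embed $Q$ in $\mathbb R^n$. Then $q+1\leqslant3q\ln q\leqslant n/N$. Maximality of $q$ gives
$$2q\geqslant q+1>\frac n{C_0N\ln(q+1)}\geqslant\frac n{C_0N\ln(n/N)},$$
and the theorem follows from \eqref{eq:errq}.

Otherwise $n/N$ is bounded by an absolute constant, and it suffices to obtain the error $c\min\{1,\delta\}$. Let $Q$ be the unit ball of $\mathbb R^n$, and answer every query with the value $0$ and the zero vector. Since $n\geqslant N+2$, some unit vector $w$ is orthogonal to all queries and to the output. The answers are valid for $f(v)=\lambda\max\{-\abr{w,v},-2\}$ with $\lambda=\min\{1,\delta/3\}$, and the error is $\lambda$.
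\end{proof}

To combine these theorems we use two known results. Every $n$-dimensional convex body admits an $n$-self-concordant barrier \cite{LY}. On a Euclidean ball of radius $R$, even with exact subgradients, the worst-case error after $N$ calls is at least $cMR/\sqrt N$. The latter holds for deterministic methods in dimension at least $N+2$ \cite{NY}, and for the expected error of randomized methods in sufficiently large dimension \cite{NY,GKNS}.

\begin{corollary}\label{cor}
Relation \eqref{eq:main} holds for deterministic and for randomized methods. Relation \eqref{eq:dim} holds for deterministic methods when $n\geqslant3N$. Consequently, for $C\delta\leqslant\varepsilon\leqslant cMR$, the number of calls needed to guarantee the error $\varepsilon$ on all bodies with a $\nu$-self-concordant barrier in a Euclidean ball of radius $R$ is of order
$$\frac{M^2R^2}{\varepsilon^2}+\frac{\nu\delta}\varepsilon.$$
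For the same range of $\varepsilon$, deterministic methods, and all compact convex subsets of the ball in $\mathbb R^n$ with $n\geqslant M^2R^2/\varepsilon^2$, this number lies between
$$c\Bigl(\frac{M^2R^2}{\varepsilon^2}+\frac{n\delta}{\varepsilon\ln(\varepsilon/\delta)}\Bigr)\qquad\text{and}\qquad C\Bigl(\frac{M^2R^2}{\varepsilon^2}+\frac{n\delta}\varepsilon\Bigr).$$
\end{corollary}
\begin{proof}
1) Center the ball at the origin, and apply \eqref{eq:upper} with $d(x)=\|x\|^2/2$ and $\Theta=R/\sqrt2$. For \eqref{eq:dim} take $\nu=n$. Since any point of $Q$ has error at most $2MR$, this gives the upper bounds in \eqref{eq:main} and \eqref{eq:dim}. For the lower bounds take the harder of two sets: the ball, whose barrier parameter is $1$, and the set from Theorem~\ref{th:nu} or Theorem~\ref{th:dim}.

2) Solving \eqref{eq:main} for $N$ gives the first count, and \eqref{eq:upper} with $\nu=n$ gives the upper bound in the second. For the lower bound in the second count, suppose $N$ calls suffice. If $N>n/3$, the bound is immediate. Otherwise \eqref{eq:dim} gives $N\geqslant cM^2R^2/\varepsilon^2$ and $(n/N)/\ln(n/N)\leqslant C\varepsilon/\delta$. The last inequality implies $n/N\leqslant C(\varepsilon/\delta)\ln(\varepsilon/\delta)$.
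\end{proof}

In particular, in the range of Corollary~\ref{cor}, the classical count $O(M^2R^2/\varepsilon^2)$ is retained on all bodies with a $\nu$-self-concordant barrier exactly when $\delta=O(M^2R^2/(\nu\varepsilon))$. Taking $\delta$ to be a small constant multiple of $\varepsilon$ is not enough in general.

Three questions are not settled here: whether the factor $\ln(n/N)$ in \eqref{eq:dim} belongs to the true rate, whether Theorem~\ref{th:dim} extends to randomized methods, and whether the factor $\ln N$ in the constrained part of Theorem~\ref{th:upper} is necessary.

\end{document}
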